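# Non-crossing regression quantiles from the center to the extremes

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Non-crossing constraints are most needed in the tails, but the known equivalence between constrained and classical linear quantile regression covers only well-separated levels in a fixed central interval. The equivalence is extended here to the tails, for a correctly specified linear model with a fixed number of bounded covariates and smooth conditional densities of comparable size. If the levels lie in $[\varepsilon,1-\varepsilon]$ and $n\varepsilon\to\infty$, the two estimators differ at level $\tau$ by $O_p[\{n\tau(1-\tau)\}^{-1/2}]$ standard errors, with no logarithmic factor, simultaneously for all grids and all positive weights. For covariates drawn from a density on the non-crossing region, $n\varepsilon\to\infty$ is necessary for uniform equivalence, and no non-crossing estimator achieves a better order locally uniformly in $\tau$. When more extreme levels are also fitted, the bound still holds wherever $n\tau(1-\tau)\to\infty$ in two cases: for all grids and weights if the tails are log-concave, and for equally spaced, equally weighted levels under a condition that allows Cauchy tails. With Student $t$ errors and a region extending beyond the data, one heavily weighted extreme level can make the constrained median inconsistent.

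*Some key words:* Asymptotic equivalence; Crossing quantile curves; Extreme quantile; Heavy tail; Intermediate order; Quantile regression.

## 1. INTRODUCTION

Quantile regression is often used because the tails of a response matter more than its center (Koenker, 2005). The tails are also where separately fitted quantile planes tend to cross. Bondell, Reich, and Wang (2010) removed the crossing by minimizing a weighted sum of check losses subject to an ordering constraint over a region of the covariate space. Their Theorem 1 shows that the constrained and classical estimators have the same limiting distribution, provided that the levels stay in a fixed interval $[\varepsilon,1-\varepsilon]$ and their spacing is of larger order than $n^{-1/2}$.

Consider the analysis of 422 tropical cyclones in that paper. The two highest levels, 0.95 and 0.99, are less than $n^{-1/2}$ apart, and only about four observations are expected above the highest plane. Neither restriction is a good description of this setting. Two questions arise. The first is how far into the tails the equivalence extends. The second is whether a poorly estimated extreme plane, being tied to its neighbors by the constraint, can damage the estimates at other levels.

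Earlier asymptotic results on crossing mainly concern central levels. Neocleous and Portnoy (2008) showed that regression quantiles interpolated on a grid of mesh somewhat larger than $n^{-1/2}$ are monotone with probability tending to one. Portnoy (2012) obtained a Gaussian approximation on grids of mesh $n^{-b}$ for any $b<1$, under a Cramér-type condition on the design. He remarked that it should permit finer monotone interpolation, and left the case $\varepsilon\to0$ as a possible extension. Chernozhukov, Fernández-Val, and Galichon (2010) proved first-order equivalence for rearranged quantile curves, which need not remain linear in the covariates. Ando and Li (2025) avoid crossing through a simplex embedding, and Ando, Hoshino, and Tsay (2026) study a spline version with $o(n^{1/2})$ basis functions and densities bounded away from zero.

For the unconstrained estimator, the tails are well understood. Chernozhukov (2005) found a normal limit at intermediate levels, where $\tau\to0$ and $n\tau\to\infty$, and a limit determined by a Poisson process at extreme levels, where $n\tau$ converges. These results do not transfer directly to the constrained estimator, because the usual proof of equivalence shows that no constraint is active. That is false on fine grids, and it can be false for any grid containing extreme levels.

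In this paper, the effect of active constraints is bounded directly. Section 2 gives the exact range of levels on which the equivalence holds uniformly, and the exact local order of the difference. Section 3 allows the grid to contain arbitrarily extreme levels, and shows that their effect depends on the tails and on the weights. Proofs are in the Appendix.

## 2. NON-CROSSING REGRESSION QUANTILES

### 2·1. *The estimator*

Let $z_i=(1,x_i^T)^T$, where $x_i\in R^p$ and $p\ge1$ is fixed. The covariates are treated as fixed, except in §2·3. With $\rho_\tau(u)=u\{\tau-I(u<0)\}$, a classical regression quantile is any

$$\tilde\beta_\tau\in\operatorname{argmin}_b L_\tau(b),\qquad L_\tau(b)=\sum_{i=1}^n\rho_\tau(y_i-z_i^Tb). \tag{1}$$

Let $\mathcal D\subset R^p$ be a nonempty convex polytope. Write $b\preceq b'$ if $z^Tb\le z^Tb'$ for every $z=(1,x^T)^T$ with $x\in\mathcal D$. Given a grid $\tau_1<\cdots<\tau_q$ and weights $w_t>0$, the estimator of Bondell et al. (2010) is any

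$$(\hat\beta_{\tau_1},\ldots,\hat\beta_{\tau_q})\in\operatorname{argmin}_{b_1\preceq\cdots\preceq b_q}\ \sum_{t=1}^q w_tL_{\tau_t}(b_t). \tag{2}$$

For $0\le\varepsilon<1/2$, let $\mathcal T_\varepsilon=[\varepsilon,1-\varepsilon]\cap(0,1)$. The quantity to be studied is

$$\Delta_\varepsilon(\tau)=\sup\|\hat\beta_\tau-\tilde\beta_\tau\| .$$

The supremum is over all finite grids in $\mathcal T_\varepsilon$ that contain $\tau$, all positive weights, and all solutions of (1) and (2). A bound on $\Delta_\varepsilon$ therefore also covers grids and weights chosen after looking at the data. Probabilities involving suprema may be read as outer probabilities.

### 2·2. *Asymptotic properties*

Let $\mathcal Z$ consist of the $z_i$ and the vectors $(1,x^T)^T$ with $x\in\mathcal D$. The following conditions are assumed for a constant $A\ge2$. The model and $\varepsilon$ may change with $n$, but $A$ may not.

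1. The responses are independent, $\|z\|\le A$ on $\mathcal Z$, and the smallest eigenvalue of $n^{-1}\sum_iz_iz_i^T$ is at least $1/A$.
2. For $\varepsilon/2<\tau<1-\varepsilon/2$, $P(y_i\le z_i^T\beta^0_\tau)=\tau$. The derivative $v_\tau=d\beta^0_\tau/d\tau$ exists and, with $s(\tau)=\|v_\tau\|$, satisfies $z^Tv_\tau\ge s(\tau)/A>0$ on $\mathcal Z$.
3. On the same interval, $v_\tau$ is locally Lipschitz, and $\|dv_\tau/d\tau\|\le As(\tau)/\{\tau(1-\tau)\}$ almost everywhere.

The density of $y_i$ at its $\tau$th quantile is $1/(z_i^Tv_\tau)$. Condition 2 thus makes the densities comparable across covariate values, while allowing them to vanish in the tails. In a linear location-scale model whose scale is bounded above and away from zero on $\mathcal Z$, Condition 3 is the condition $\sup F(1-F)|f'|/f^2<\infty$ of Csörgő and Révész (1978) on the error distribution. It holds for normal, logistic, exponential, uniform, and all Student $t$ errors.

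For fixed $\varepsilon$ and a design in $\mathcal D$ satisfying Condition 1, Conditions 2 and 3 follow from the assumptions of Bondell et al. (2010), imposed on $[\varepsilon/2,1-\varepsilon/2]$.

Define

$$m(\tau)=n\tau(1-\tau),\qquad h(\tau)=s(\tau)/n .$$

Here $m$ is the effective sample size at level $\tau$, and $h$ is the order of the gap between neighboring residuals. The standard error of $\tilde\beta_\tau$ is of order $m^{1/2}h$. The following theorem shows that the constraint moves the estimate by only a few such gaps.

**THEOREM 1.** *Assume Conditions 1–3 with $\varepsilon>0$. There are constants $c,C>0$, depending only on $p$ and $A$, and an event $\mathcal G$ with $P(\mathcal G^c)\le Ce^{-cn\varepsilon}$, such that for every $\tau\in\mathcal T_\varepsilon$ and $0<u\le cm(\tau)$,*

$$P\Big[\mathcal G\cap\Big\{\sup_{\theta\in\mathcal T_\varepsilon,\ |\theta-\tau|\le u/n}\Delta_\varepsilon(\theta)>Cu\,h(\tau)\Big\}\Big]\le Ce^{-cu}. \tag{3}$$

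To state the consequences, denote the usual sandwich matrix by

$$\Sigma_\tau=\tau(1-\tau)\,\Gamma_\tau^{-1}\Big(\sum_iz_iz_i^T\Big)\Gamma_\tau^{-1},\qquad \Gamma_\tau=\sum_i\frac{z_iz_i^T}{z_i^Tv_\tau}.$$

**COROLLARY 1.** *Assume Conditions 1–3 and $n\varepsilon\to\infty$.*

(i) *For any sequence $\tau=\tau(n)\in\mathcal T_\varepsilon$, $\Delta_\varepsilon(\tau)=O_p\{h(\tau)\}$. For any grids in $\mathcal T_\varepsilon$ containing $\tau$ and any positive weights, $\Sigma_\tau^{-1/2}(\hat\beta_\tau-\beta^0_\tau)\to N(0,I)$ in distribution.*

(ii) *With probability tending to one, $\Delta_\varepsilon(\tau)\le Ch(\tau)\log m(\tau)$ for all $\tau\in\mathcal T_\varepsilon$.*

(iii) *With probability tending to one, (1) and (2) have the same solutions on every grid in $\mathcal T_\varepsilon$ with $n(\tau_{t+1}-\tau_t)\ge C\log m(\tau_t)$ for all $t<q$.*

Part (iii) recovers the conclusion of Theorem 1 of Bondell et al. (2010). Parts (i) and (ii) need no spacing condition. At a central level the difference is $O_p(n^{-1})$, and at an intermediate level it is $O_p(m^{-1/2})$ standard errors.

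The proof uses the Lagrange multipliers of (2) to summarize the influence of all levels below $\theta$ by a half-space of coefficient vectors. The smallest excess loss over this half-space cannot jump upward at a grid point, whatever the weight. Between grid points it satisfies a differential inequality that drives it down. The absence of a logarithm comes from linearizing the score around $\tilde\beta_\tau$ itself, rather than uniformly over all of its likely positions.

### 2·3. *Sharpness of the range and the rate*

The next theorem gives a lower bound that applies to every non-crossing linear estimator, including (2).

**THEOREM 2.** *Let the pairs $(x_i,y_i)$ be independent draws from a fixed distribution, under which $x_i$ has a Lebesgue density on $\mathcal D$ and Conditions 2 and 3 hold with $\varepsilon=0$, given the covariates.*

*For each $\alpha>0$ there are $u,\kappa,m_0>0$ with the following property. Whenever $m(\tau)\ge m_0$, there is a nonrandom grid in $[\tau,\tau+u/n]$ for which*

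$$P\Big\{\inf_{b_1\preceq\cdots\preceq b_q}\ \max_t\|b_t-\tilde\beta_{\tau_t}\|\ge\kappa h(\tau)\Big\}\ge1-\alpha . \tag{4}$$

*Moreover, for any sequence $\varepsilon=\varepsilon(n)$,*

$$\sup_{\tau\in\mathcal T_\varepsilon}\frac{\Delta_\varepsilon(\tau)}{m(\tau)^{1/2}h(\tau)}\to0\ \text{ in probability}\quad\text{if and only if}\quad n\varepsilon\to\infty . \tag{5}$$

Thus the order $h(\tau)$ in (3), which refers to a window of length proportional to $1/n$, cannot be improved. The boundary in (5) is the one that separates intermediate from extreme levels in Chernozhukov (2005).

## 3. EXTENSION TO GRIDS WITH EXTREME LEVELS

### 3·1. *Equivalence at the remaining levels*

Theorem 2 rules out uniform equivalence at the extreme levels themselves. It does not say whether including them affects the other levels. The next theorem gives two settings in which the bound at those levels is unchanged.

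**THEOREM 3.** *Assume Conditions 1–3 with $\varepsilon=0$, and let $\tau=\tau(n)$ satisfy $n\tau(1-\tau)\to\infty$.*

(a) *Suppose that $\theta z_i^Tv_\theta$ and $\theta z_i^Tv_{1-\theta}$ are nondecreasing in $\theta\in(0,1/A]$ for every $i$. Then $\Delta_0(\tau)=O_p\{h(\tau)\}$.*

(b) *Suppose instead that, for some fixed $\kappa>0$, $\theta^{3-\kappa}s(\theta)$ and $\theta^{3-\kappa}s(1-\theta)$ are nondecreasing on $(0,1/A]$. Then the same bound holds when the supremum defining $\Delta_0$ is restricted to equal weights and to the grids $\tau_t=t/(q+1)$, with $q$ arbitrary.*

In both cases the normal limit in Corollary 1 remains valid.

If $F_i$ is the distribution function of $y_i$, the condition in (a) says that $\log F_i$ is concave in the lower tail and $\log(1-F_i)$ is concave in the upper tail. It covers all log-concave densities, and in particular the Gaussian linear models simulated by Bondell et al. (2010). For these models no restriction on the grid or on the weights remains.

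Part (b) uses the equal weights recommended in that paper. It covers Student $t$ errors with more than $1/2$ degree of freedom, including Cauchy errors.

### 3·2. *Failure under polynomial tails*

Part (a) does not extend to Student $t$ errors, however many moments they have. Let $n\ge4$ be even, let half of the $x_i$ equal 0 and half equal 1, and take $\mathcal D=[0,2]$. Let the $y_i$ be independent Student $t$ variables with any $\ell>0$ degrees of freedom. Conditions 1–3 hold with $\varepsilon=0$. Fit the levels $1/n$ and $1/2$, with weights $n$ and 1.

Describe each line by its values at 0 and 1, and let $Y_0$ and $Y_1$ be the smallest responses in the two groups. The loss $L_{1/n}$ exceeds its minimum by at least half the $L_1$ distance from $(Y_0,Y_1)$. The loss $L_{1/2}$ is Lipschitz in that distance with constant $n/4$. If the lower fitted line differed from $(Y_0,Y_1)$, translating both lines to move it there would preserve the constraint and reduce the objective.

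The fitted median at $x=2$ is therefore at least $2Y_1-Y_0$. The pair $n^{-1/\ell}(Y_0,Y_1)$ converges in distribution to two independent variables with support $(-\infty,0]$. With probability bounded away from zero, the fitted median at $x=2$ thus exceeds $n^{1/\ell}$, although the true median is zero.

## APPENDIX

### *Properties of the constrained solution*

Let $d=p+1$ and $\bar z=n^{-1}\sum_iz_i$. The constants $c,C>0$ may change from line to line, and depend only on $p$, $A$ and any subscript shown. A *fit* means a grid, a set of weights and a solution of (2). Write

$$L_\theta(b)=H(b)+\theta\sum_i(y_i-z_i^Tb),\qquad H(b)=\sum_i(z_i^Tb-y_i)_+ , \tag{A1}$$

and let $R_\theta(b)=L_\theta(b)-\min L_\theta$ be the excess loss. The subgradients of $L_\theta$ at $b$ are the vectors $\sum_iz_i(\alpha_i-\theta)$ with $I(y_i<z_i^Tb)\le\alpha_i\le I(y_i\le z_i^Tb)$.

For $0<\theta<1$, the minimum of $L_\theta$ over a fixed nonempty closed set is attained. It is concave in $\theta$, with supergradient $\sum_iy_i-n\bar z^Tb$ for any minimizer $b$. In particular, $\bar z^T\tilde\beta_\theta$ is nondecreasing (Bassett and Koenker, 1982), and $R_\theta(b)$ is convex in $\theta$.

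Let $\mathcal C$ be the convex cone generated by the vectors $(1,x^T)^T$ with $x\in\mathcal D$. For a given fit, the Karush–Kuhn–Tucker conditions provide $\mu_t\in\mathcal C$, with $\mu_0=\mu_q=0$, and $g_t\in\partial L_{\tau_t}(\hat\beta_{\tau_t})$ such that

$$w_tg_t=\mu_{t-1}-\mu_t,\qquad \mu_t^T(\hat\beta_{\tau_{t+1}}-\hat\beta_{\tau_t})=0\quad(t<q).$$

Set $G_0=0$ and $G_t(b)=\mu_t^T(\hat\beta_{\tau_t}-b)$. Both $G_{t-1}$ and $G_t$ vanish at $\hat\beta_{\tau_t}$, so

$$G_t(b)-G_{t-1}(b)=w_tg_t^T(b-\hat\beta_{\tau_t})\le w_t\{R_{\tau_t}(b)-R_{\tau_t}(\hat\beta_{\tau_t})\}. \tag{A2}$$

Each $G_t$ is nonincreasing for the order $\preceq$. With $\tau_0=0$ and $\tau_{q+1}=1$, define

$$\Phi(\theta)=\min\{R_\theta(b):G_t(b)\le0\}\qquad(\tau_t\le\theta<\tau_{t+1},\ \theta>0),$$

and let $b^*_\theta$ attain the minimum. By first-order optimality, $L_\theta$ has a subgradient in $\mathcal C$ at $b^*_\theta$. Also, $\Phi=0$ on $(0,\tau_1)$ and $\Phi(\tau_t)\le R_{\tau_t}(\hat\beta_{\tau_t})$.

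**LEMMA 1.** *Every fit has the following properties.*

(i) *The function $\Phi$ is locally Lipschitz apart from downward jumps at grid points, and $\Phi'(\theta)=-n\bar z^T(b^*_\theta-\tilde\beta_\theta)$ almost everywhere.*

(ii) *For all $j$ and $t$, $R_{\tau_t}(\hat\beta_{\tau_t})\le R_{\tau_t}(\hat\beta_{\tau_j})$.*

(iii) *If $H(\underline b)=0$, then $\Phi(\theta)\le R_\theta(\underline b)=n\theta\bar z^T(\tilde\beta_\theta-\underline b)-H(\tilde\beta_\theta)$.*

*Proof.* Between grid points, $\Phi$ is a difference of two concave minimum values, which gives the derivative. Let $b$ minimize $R_{\tau_t}$ over $\{G_{t-1}\le0\}$, so that $R_{\tau_t}(b)=\Phi(\tau_t-)$. This set contains $\hat\beta_{\tau_t}$, so the right side of (A2) is nonpositive. Hence $G_t(b)\le0$ and $\Phi(\tau_t)\le\Phi(\tau_t-)$.

Part (ii) uses the familiar passage from adjacent to global incentive constraints in the theory of screening. Replacing a fitted plane by either neighbor is feasible, so (ii) holds when $|j-t|=1$. Adding the two inequalities for an adjacent pair shows that $\bar z^T\hat\beta_{\tau_j}$ is nondecreasing in $j$. By (A1), $L_\theta(\hat\beta_{\tau_{j+1}})-L_\theta(\hat\beta_{\tau_j})$ is then nonincreasing in $\theta$. It is thus nonnegative for $\theta\le\tau_j$ and nonpositive for $\theta\ge\tau_{j+1}$. Summing these differences proves (ii).

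For (iii), $L_\theta(b)/\theta$ is nonincreasing in $\theta$ for each $b$. By (i), so is $\{\Phi(\theta)+\min L_\theta\}/\theta$. For $\theta<\tau_1$ this ratio is at most $L_\theta(\underline b)/\theta$, which does not depend on $\theta$. The identity follows from (A1). □

### *Linearization around the classical estimator*

Fix $\tau\in\mathcal T_\varepsilon$ and omit it from $m$, $h$ and $s$. Condition 3 implies that, for $n|\theta-\tau|\le m/2$,

$$|m(\theta)/m-1|+\|v_\theta-v_\tau\|/s\le Cn|\theta-\tau|/m. \tag{A3}$$

Let $\nu=v_\tau/s$ and $\xi_i=(y_i-z_i^T\beta^0_\tau)/h$. Then $P(\xi_i\le0)=\tau$. By (A3), for $|y|\le cm$ the density of $\xi_i$ at $y$ is

$$\{1+O(|y|/m)\}/(nz_i^T\nu), \tag{A4}$$

where the factor in braces lies between $1/2$ and 2. Define

$$J=\frac1n\sum_i\frac{z_iz_i^T}{z_i^T\nu},\qquad S(a)=\sum_iz_i\{I(\xi_i\le z_i^Ta)-\tau\}.$$

The eigenvalues of $J$ lie in $[A^{-2},A^3]$, and

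$$J\nu=\bar z,\qquad \nu^Tg\ge\|g\|/A^2\quad(g\in\mathcal C). \tag{A5}$$

**LEMMA 2.** *Let $0<r\le cm$. With probability at least $1-Ce^{-cr^2/m}$, $e^Tg\ge cr$ for all unit vectors $e$, all $\varrho\ge r$ and all $g\in\partial L_\tau(\beta^0_\tau+\varrho he)$. On this event, every $\tilde\beta_\tau$ is within $rh$ of $\beta^0_\tau$.*

*Proof.* Let $\gamma=(8A)^{-1/2}$, and take a finite $\gamma/A$-net of the unit sphere. For each net point $e'$, Condition 1 gives at least $n/(2A^3)$ indices with $|z_i^Te'|\ge2\gamma$. Let $N(e')$ count those among them with $0<\operatorname{sign}(z_i^Te')\xi_i<\gamma r$. Its mean is at least $cr$ by (A4).

Suppose that $\|e-e'\|\le\gamma/A$. Every term of $e^T\{g-S(0)\}$ is nonnegative, and each counted index contributes at least $\gamma$. Hence $e^Tg\ge\gamma N(e')-\|S(0)\|$. The vector $S(0)$ is a centered sum of bounded independent terms with total variance at most $A^2m$. Bernstein's inequality, applied to $S(0)$ and to each count, completes the proof. □

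The next proof separates the observations near the fitted plane from the rest. This device underlies the finite-sample density of Koenker and Bassett (1978), and was also used by Portnoy (2012). Here it is combined with Esseen's concentration inequality (Esseen, 1968; Tao and Vu, 2006, Lemma 7.17), which states that for any random vector $U$ in $R^d$ and any $\varrho>0$,

$$P(\|U\|\le\varrho)\le C\varrho^d\int_{\|\omega\|\le1/\varrho}|E\exp(\mathrm i\omega^TU)|\,d\omega. \tag{A6}$$

For $0<\delta<1$, let $\mathcal E(\tau,r)$ be the event that every solution $\tilde\beta_\tau$ has the following two properties. First,

$$\|g-Ja\|\le\delta r\qquad\text{for all }\|a\|\le r,\ g\in\partial L_\tau(\tilde\beta_\tau+ha).$$

Second, the set $I(\tau,r)=\{i:|y_i-z_i^T\tilde\beta_\tau|\le Arh\}$ has at most $Cr$ elements.

**LEMMA 3.** *For $0<r\le c_\delta m$, $P\{\mathcal E(\tau,r)^c\}\le C_\delta e^{-c_\delta r}$. If also $r\ge1$ and $\mathcal I$ is a fixed set of indices, then $I(\tau,r)$ meets $\mathcal I$ with probability at most $Ce^{-cr}+Cr^{(d+1)/2}(|\mathcal I|/n)^{1/2}$.*

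*Proof.* The first claim is trivial for $r<1$, so assume $r\ge1$. Use the coordinates $b=\beta^0_\tau+ha$. By Lemma 2, outside an event of probability $Ce^{-cr}$, all solutions lie in the ball $\|a\|\le(mr)^{1/2}$. Cover this ball by at most $C(m/r)^{d/2}$ balls of radius $r$ with centers inside it.

For one center $a_0$, let $I_0=\{i:|\xi_i-z_i^Ta_0|\le2Ar\}$, and let $\mathcal F$ be the $\sigma$-field generated by $I_0$ and $(\xi_i)_{i\in I_0}$. By (A4), $E|I_0|\le Cr$. Residuals with $i\notin I_0$ keep their sign on $\|a-a_0\|\le2r$. If a solution lies within $r$ of $a_0$, the zero-subgradient condition therefore gives

$$\|U\|\le A|I_0|,\qquad U=\sum_{i\notin I_0}z_i\{I(\xi_i\le z_i^Ta_0)-\tau\}.$$

Given $\mathcal F$, the indicators in $U$ are independent. For small $c_\delta$, (A4) shows that their success probabilities satisfy $\pi_i\ge\tau/2$ and $1-\pi_i\ge(1-\tau)/2$. For $\|\omega\|\le1/A$, the conditional characteristic function of $U$ thus has modulus at most

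$$\exp\Big\{-c\tau(1-\tau)\sum_{i\notin I_0}(z_i^T\omega)^2\Big\}.$$

If $|I_0|\le n/(2A^3)$, this is at most $\exp(-cm\|\omega\|^2)$. Applying (A6) with $\varrho=A(|I_0|+1)$ gives

$$P(\|U\|\le A|I_0|\mid\mathcal F)\le C(|I_0|+1)^dm^{-d/2}.$$

The same bound is trivial for larger $|I_0|$.

Now attach to each center an event $\mathcal B(a_0)$ in its own $\sigma$-field $\mathcal F$. Since $E(|I_0|+1)^{2d}\le Cr^{2d}$, the Cauchy–Schwarz inequality and summation over the centers give

$$P\{\mathcal B(a_0)\text{ occurs at a center within }r\text{ of a solution}\}\le Cr^{d/2}\max_{a_0}P\{\mathcal B(a_0)\}^{1/2}. \tag{A7}$$

The powers of $m$ have canceled. The event that $I_0$ meets $\mathcal I$ has probability at most $Cr|\mathcal I|/n$, and $I(\tau,r)\subset I_0$ when the solution is within $r$ of $a_0$. This proves the second claim.

For the first claim, let $\mathcal B(a_0)$ be the event that $|I_0|>Cr$, or that $\|g-g'-J(a-a')\|>\delta r$ for subgradients $g,g'$ at some points $a,a'$ within $2r$ of $a_0$. This event belongs to $\mathcal F$, since the terms with $i\notin I_0$ cancel.

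Take a $\gamma r$-net of that ball, with at most $C\gamma^{-d}$ points. At a net point $a_1$, the difference $S(a_1)-S(a_0)$ is a sum of bounded independent terms. By (A4), its total variance is at most $Cr$ and its mean is

$$J(a_1-a_0)+O\{r(r/m)^{1/2}\}.$$

Any subgradient at a point within $\gamma r$ of $a_1$ differs from $S(a_1)$ by at most $A\,\#\{i:|\xi_i-z_i^Ta_1|\le A\gamma r\}$. This count has mean at most $C\gamma r$.

Choose $\gamma$ and $c_\delta$ small in terms of $\delta$. Bernstein's inequality then gives $P\{\mathcal B(a_0)\}\le C_\delta e^{-c_\delta r}$. Apply (A7), and take $a'$ to be the solution and $g'=0$. □

### *Proof of Theorem 1*

*Step 1: local inequalities.* On $\mathcal E(\tau,r)$, fix a solution $\tilde\beta_\tau$ and put

$$b=\tilde\beta_\tau+rha,\qquad \theta=\tau+r\lambda/n,\qquad Q_\lambda(a)=R_\theta(b)/(r^2h)\qquad(|\lambda|\le1/2).$$

By (A1) and (A5), every subgradient of $Q_\lambda$ at a point with $\|a\|\le1$ is within $\delta$ of $J(a-\lambda\nu)$.

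Write $\varrho=\|a-\lambda\nu\|$, and let $\tilde a_\lambda$ be any minimizer of $Q_\lambda$. With $B=2A^6$ and $\delta<1/(2B)$, it will be shown that

$$\min(\varrho,1/2)\le B\{Q_\lambda(a)^{1/2}+\delta\}, \tag{A8}$$

$$Q_\lambda(a)^{1/2}\le B(\varrho+\delta)\qquad\text{if }\varrho\le1/2, \tag{A9}$$

$$\bar z^T(a-\tilde a_\lambda)\ge Q_\lambda(a)^{1/2}/B-B\delta\qquad\text{if }\varrho\le1/2\text{ and }\partial Q_\lambda(a)\cap\mathcal C\ne\emptyset. \tag{A10}$$

For $\varrho\le1/2$, integration along a segment gives

$$\varrho^2/(2A^2)-\delta\varrho\le Q_\lambda(a)-Q_\lambda(\lambda\nu)\le A^3\varrho^2/2+\delta\varrho .$$

The lower bound gives (A8) with $2A^2$ in place of $B$. For $\varrho>1/2$, apply it at the point of the segment at distance $1/2$ from $\lambda\nu$, and use convexity.

In particular, $\|\tilde a_\lambda-\lambda\nu\|\le2A^2\delta$ and $Q_\lambda(\lambda\nu)\le2A^2\delta^2$. The upper bound now gives (A9), again with $2A^2$ in place of $B$.

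If $g\in\partial Q_\lambda(a)\cap\mathcal C$, then (A5) gives

$$\bar z^T(a-\lambda\nu)\ge\nu^Tg-\delta\ge\|g\|/A^2-\delta\ge\varrho/A^4-2\delta.$$

Together with the bound on $\tilde a_\lambda$ and the sharper form of (A9), this proves (A10).

From now on, fix

$$\eta=1/(64B),\qquad\lambda_0=1/(20B^4),\qquad\delta=\lambda_0/(4A^2B^3).$$

*Step 2: contraction.* Call a fit *controlled at* $(\tau,r)$ if $\Phi(\theta)\le4\eta^2r^2h(\tau)$ for some $\theta\in[\tau-r/(2n),\tau-r/(4n)]$. On $\mathcal E(\tau,r)$, every such fit satisfies

$$\Phi(\theta)\le(2B^2\delta)^2r^2h\le\eta^2r^2h\qquad\text{for }\tau-r/(8n)\le\theta\le\tau+r/(2n). \tag{A11}$$

To see this, let $\psi(\lambda)=\{\Phi(\theta)/(r^2h)\}^{1/2}$. When $2B^2\delta\le\psi\le3\eta$, (A8) shows that (A10) applies at $b^*_\theta$. Lemma 1(i) then gives

$$(\psi^2)'\le-\psi/B+B\delta\le-\psi/(2B),$$

so that $\psi'\le-1/(4B)$ almost everywhere in this range. There are no upward jumps. Starting from at most $2\eta$, $\psi$ is therefore at most $2B^2\delta$ after a distance $8B\eta=1/8$, and it cannot subsequently exceed that value.

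Evaluating (A11) at its left endpoint shows that, on $\mathcal E(\tau,r)$, control at $(\tau,r)$ implies control at $(\tau,r/2)$.

*Step 3: propagation from the tail.* Choose $c_1\le c_\delta/8$ so small that, by (A3), the ratios $m(\theta)/m(\tau)$ and $h(\theta)/h(\tau)$ lie in $[0.9,1.1]$ whenever $n|\theta-\tau|\le4c_1m(\tau)$. Define

$$\theta_0=\varepsilon,\qquad r_j=c_1m(\theta_j),\qquad\theta_{j+1}=\theta_j+r_j/(5n).$$

Let $\mathcal G^+$ be the intersection of the events $\mathcal E(\theta_j,r_j)$ with $\theta_j\le1-\varepsilon$. For each $l\ge0$, at most $C$ of these points have $2^l\varepsilon\le\min(\theta_j,1-\theta_j)<2^{l+1}\varepsilon$. By Lemma 3, $\mathcal G^+$ fails with probability at most

$$\min\Big\{1,\ C\sum_{l\ge0}e^{-c2^ln\varepsilon}\Big\}\le Ce^{-cn\varepsilon}.$$

On $\mathcal G^+$, control at $(\theta_j,r_j)$ passes to $(\theta_{j+1},r_{j+1})$, by (A11) at the point $\theta_{j+1}-r_{j+1}/(4n)$. A fit whose grid lies in $\mathcal T_\varepsilon$ is controlled at $(\theta_0,r_0)$, because $\Phi$ vanishes below $\varepsilon$. With $M(\theta)=m(\theta)^2h(\theta)$, it follows that every such fit satisfies

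$$\Phi(\theta)\le2\eta^2c_1^2M(\theta)\qquad(0<\theta\le1-\varepsilon). \tag{A12}$$

The reflection $(y_i,b,\theta)\mapsto(-y_i,-b,1-\theta)$ preserves the conditions and maps fits to fits. It replaces $G_t(b)$ by $-G_t(-b)$, with the indices in reverse order. Let $\mathcal G$ be the intersection of $\mathcal G^+$ and its reflected version.

*Step 4: localization.* Let $0<u\le\lambda_0c_1m(\tau)$ and $r=u/\lambda_0$. Let $l_0$ be the least nonnegative integer with $2^{l_0}r\ge c_1m(\tau)$. By (A12) at the point $\tau-2^{l_0}r/(4n)$, every fit is controlled at $(\tau,2^{l_0}r)$.

The events $\mathcal E(\tau,2^lr)$, $0\le l\le l_0$, and their reflections all hold outside an event of probability $Ce^{-cu}$. On these events, Step 2 gives control at $(\tau,r)$, and hence (A11).

Put $\theta_\pm=\tau\pm2u/n$. By (A8) and (A11), the local coordinate $a^*$ of $b^*_{\theta_-}$ is within $3B^3\delta$ of $-2\lambda_0\nu$. For $z\in\mathcal Z$,

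$$z^Ta^*\le-2\lambda_0/A+3AB^3\delta\le0,$$

so $b^*_{\theta_-}\preceq\tilde\beta_\tau$. Hence $G_{t_-}(\tilde\beta_\tau)\le0$, where $t_-$ counts the grid points not exceeding $\theta_-$. By reflection, $G_{t_+}(\tilde\beta_\tau)\ge0$, where $t_+$ counts the grid points below $\theta_+$. Summing (A2) gives

$$\sum_{j:\ \theta_-<\tau_j<\theta_+}w_j\{R_{\tau_j}(\tilde\beta_\tau)-R_{\tau_j}(\hat\beta_{\tau_j})\}\ge0.$$

Suppose that $|\tau_t-\tau|\le u/n$. The sum is then nonempty, so some term $j$ is nonnegative. Let $(\lambda',a')$ and $(\lambda,a)$ be the local coordinates of $(\tau_j,\hat\beta_{\tau_j})$ and $(\tau_t,\hat\beta_{\tau_t})$. By (A9) and (A8),

$$Q_{\lambda'}(a')^{1/2}\le Q_{\lambda'}(0)^{1/2}\le3B\lambda_0,\qquad\|a'-\lambda'\nu\|\le4B^2\lambda_0 .$$

Thus $\|a'-\lambda\nu\|\le5B^2\lambda_0$. Lemma 1(ii) and the same two inequalities now give

$$Q_\lambda(a)^{1/2}\le Q_\lambda(a')^{1/2}\le6B^3\lambda_0,\qquad\|a-\lambda\nu\|\le7B^4\lambda_0<1/2 .$$

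Every classical solution at $\tau_t$ is within $B\delta<1/2$ of $\lambda\nu$. Therefore $\|\hat\beta_{\tau_t}-\tilde\beta_{\tau_t}\|\le rh=uh/\lambda_0$. None of the events used depends on the fit, so (3) follows. □

### *Proof of Corollary 1*

The bound in (i) is (3) with $u$ large and fixed. By (A4), for fixed $a$,

$$\frac{L_\tau(\beta^0_\tau+m^{1/2}ha)-L_\tau(\beta^0_\tau)}{mh}=m^{-1/2}\int_0^1a^TS(\varrho m^{1/2}a)\,d\varrho=m^{-1/2}a^TS(0)+\tfrac12a^TJa+O_p(m^{-1/4}).$$

By convexity, this approximation holds uniformly on compact sets up to $o_p(1)$, and the minimizers agree up to $o_p(1)$ (Pollard, 1991). Hence $\tilde\beta_\tau-\beta^0_\tau=-hJ^{-1}S(0)+o_p(m^{1/2}h)$. The leading term has covariance $\Sigma_\tau$. Lindeberg's condition holds because the summands of $S(0)$ are bounded and $m\to\infty$.

For (ii), apply the proof of Theorem 1 at each $\tau=\varepsilon+j/n$ in $\mathcal T_\varepsilon$, with $u(\tau)=C\log m(\tau)$. For large $C$, the failure probabilities on $\mathcal G$ sum to at most $C\sum_\tau m(\tau)^{-2}\le C/(n\varepsilon)$. The windows cover $\mathcal T_\varepsilon$, and (A3) completes the argument.

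For (iii), work on the same events. If $\lambda'-\lambda\ge\lambda_0$, then (A8) gives $z^T(\tilde a_{\lambda'}-\tilde a_\lambda)\ge\lambda_0/A-2AB\delta\ge0$ on $\mathcal Z$. For large $n$, it follows that $\tilde\beta_\theta\preceq\tilde\beta_{\theta'}$ whenever $\theta\in\mathcal T_\varepsilon$ and $2u(\theta)\le n(\theta'-\theta)\le5u(\theta)$.

Any longer gap can be divided into such pieces, by taking successive steps of length $2u(\cdot)/n$ and joining the remainder to the last step. Thus every choice of classical solutions is feasible in (2). □

### *Proof of Theorem 2*

After enlarging $A$, Condition 1 holds with probability tending to one. Let $\mathcal I$ index the covariates within $\gamma$ of the boundary of $\mathcal D$, so that $E|\mathcal I|/n\to0$ as $\gamma\to0$. Choose $r$ large, then $\gamma$ small, and then $m_0$ large. By Lemma 3, applied given the covariates, with probability at least $1-\alpha/2$ the event $\mathcal E(\tau,r)$ holds and $I(\tau,r)$ does not meet $\mathcal I$. Put $u=r/2$.

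By (A8), every solution at a level in $[\tau,\tau+u/n]$ satisfies $\|\tilde a_\lambda-\lambda\nu\|\le B\delta$. Any observation that it interpolates therefore belongs to $I(\tau,r)$. At each level, some solution interpolates $d$ observations with linearly independent $z_i$. Hence $\min L_\theta$ has at most $(Cr)^d$ linear pieces on this interval.

The quantity $\bar z^T\tilde\beta_\theta$ is constant in the interior of each piece. Its total increase is at least

$$rh\{1/(2A)-2AB\delta\}\ge rh/(4A).$$

At some interior breakpoint $\theta^*$, it therefore jumps by at least $cr^{1-d}h$.

Take $\theta<\theta^*<\theta'$ in the interiors of the two adjacent pieces. The affine function $\vartheta\mapsto L_\vartheta(\tilde\beta_\theta)$ dominates $\min L_\vartheta$ and touches it inside a linear piece, so the two agree on that piece. The same is true for $\theta'$. Thus $\tilde\beta_\theta$, $\tilde\beta_{\theta'}$ and the whole segment between them minimize $L_{\theta^*}$.

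Almost surely, every minimizer at every level interpolates an observation. Otherwise the gradient equation would make the mean of a proper nonempty subset of the $x_i$ equal to the overall mean, which has probability zero. Two distinct points of the segment must then interpolate the same observation. For some $i\notin\mathcal I$, this gives $z_i^T(\tilde\beta_{\theta'}-\tilde\beta_\theta)=0$.

The vector $z=z_i+\gamma(z_i-\bar z)/(2A)$ corresponds to a point of $\mathcal D$, and

$$z^T(\tilde\beta_{\theta'}-\tilde\beta_\theta)\le-c\gamma r^{1-d}h.$$

Any pair $b\preceq b'$ therefore has $\max(\|b-\tilde\beta_\theta\|,\|b'-\tilde\beta_{\theta'}\|)\ge\kappa h$, with $\kappa=c\gamma r^{1-d}/(2A)$. For given $n$ and $\tau$, a sufficiently fine equally spaced grid meets the interior of every piece with probability at least $1-\alpha/2$. This proves (4).

Sufficiency in (5) follows from Corollary 1(ii). Conversely, suppose that $n\varepsilon\le k$ along a subsequence, and enlarge $k$ so that $k\ge2m_0$. Apply (4) at $\tau=k/n$. By (A3), the supremum in (5) is at least $c\kappa k^{-1/2}$ with probability at least $1-\alpha$. □

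### *Proof of Theorem 3*

*Reduction.* Let $\eta_1=\eta^2c_1^2$. It suffices to prove the following statement. For each large integer $k$ there is an integer $k'>k$ such that the probability that some fit in the relevant class satisfies

$$\Phi(\theta)>\eta_1M(\theta)\qquad\text{for all }\theta\in[k/n,k'/n] \tag{A13}$$

has an upper limit, as $n\to\infty$, that tends to zero as $k\to\infty$.

Indeed, start the sequence of Step 3 at $\theta_0=k/n$. The intervals $[\theta_j-r_j/(2n),\theta_j-r_j/(4n)]$ overlap and, for large $n$, cover $[k/n,k'/n]$. A fit violating (A13) is therefore controlled at some $(\theta_j,r_j)$ with $\theta_j\le2k'/n$. Outside an event of probability $Ce^{-ck}$, it then satisfies (A12) on $[2k'/n,1-k/n]$. Since $m(\tau)\to\infty$, this interval eventually contains the point at which Step 4 uses (A12). The upper tail is handled by reflection, and Step 4 applies unchanged.

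Some preliminary bounds are needed. For $\theta\le1/2$, let $\sigma(\theta)=\theta s(\theta)$. Then $\sigma/2\le mh\le\sigma$ and $n\theta\sigma/4\le M\le n\theta\sigma$, all at level $\theta$.

For small $\gamma>0$, let $\mathcal A_\gamma(\theta)$ be the event that, at level $\theta$, the conclusion of Lemma 2 holds with $r=\gamma m$ and at most $3n\theta$ indices have $\xi_i\le A\gamma m$. It fails with probability at most $Ce^{-c_\gamma n\theta}$. On this event, the ball $\|b-\beta^0_\theta\|\le\gamma mh$ contains every $\tilde\beta_\theta$, and both $H$ and $L_\theta$ are Lipschitz on the ball with constant $4An\theta$. Fix $\gamma$ so small that

$$R_\theta(b)\le\eta_1M(\theta)/4\qquad\text{on this ball}. \tag{A14}$$

Let $\underline b=\beta^0_{1/(kn)}$. Outside an event of probability $1/k+Ce^{-ck}$, $H(\underline b)=0$ and $\mathcal A_\gamma(j/n)$ holds for all integers $k\le j\le n/2$. Both properties are assumed below.

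*Part* (a). Take $k'=k^K$, where the integer $K$ will depend only on $p$ and $A$. The tail condition implies $\sigma(\theta)\le A^2\sigma(\theta')$ for $\theta\le\theta'\le1/A$. For $k/n\le\theta\le k'/n$, comparison with the level $\lceil n\theta\rceil/n$ gives

$$\bar z^T(\tilde\beta_\theta-\underline b)\le C\sigma(\theta)+A\int_{1/(kn)}^\theta s(\vartheta)\,d\vartheta\le C\sigma(\theta)\log(kn\theta).$$

By Lemma 1(iii), with $\Lambda=C(K+1)\log k\ge1$,

$$\Phi(\theta)+H(\tilde\beta_\theta)\le Cn\theta\sigma(\theta)\log(kn\theta)\le\Lambda M(\theta). \tag{A15}$$

Call a level $\theta$ *good* if every $b$ with $\partial L_\theta(b)\cap\mathcal C\ne\emptyset$ and $\eta_1M(\theta)<R_\theta(b)\le\Lambda M(\theta)$ satisfies

$$H(b)-H(\tilde\beta_\theta)\ge c_2n\theta\sigma(\theta).$$

It is shown below that, for some $c_2>0$ depending only on $p$ and $A$, and for all large $n$,

$$P(\theta\text{ is not good})\le C\Lambda^{d+1}/k\qquad(k/n\le\theta\le k'/n). \tag{A16}$$

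Given (A16), let $\Psi(\theta)=\Phi(\theta)/(n\theta)$. By Lemma 1(i) and (A1),

$$\Psi'(\theta)=-\{H(b^*_\theta)-H(\tilde\beta_\theta)\}/(n\theta^2)$$

almost everywhere. Under (A13), this is at most $-c_2s(\theta)$ at good levels. By (A15), it is at most $\Lambda s(\theta)$ at all levels.

Measure subsets of $[k/n,k'/n]$ by $s(\theta)\,d\theta$. By Fubini's theorem and Markov's inequality, the levels that are not good form a fraction at most $c_2/\{2(\Lambda+c_2)\}$, outside an event of probability $C\Lambda^{d+2}/k$. Since $\Psi$ has no upward jumps, (A13) would then imply

$$0\le\Psi(k'/n)\le\Psi(k/n)-\frac{c_2}2\int_{k/n}^{k'/n}s(\theta)\,d\theta\le\Big\{C-\frac{c_2(K-1)}{2A^2}\Big\}\sigma(k/n)\log k .$$

The last $C$ does not depend on $K$, so a large $K$ gives a contradiction. As $\Lambda^{d+2}/k\to0$, only (A16) remains to be proved.

Fix $\theta$, put $N=n\theta\ge k$, and rescale the response so that $\sigma(\theta)=1$. Define

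$$\sigma_i=\theta z_i^Tv_\theta\in[1/A,A],\qquad y_i^0=z_i^T\beta^0_\theta,\qquad W(b)=\sum_i\sigma_iI(y_i\le z_i^Tb).$$

Let $\bar H$ and $\bar W$ denote the expectations of $H$ and $W$. In particular, $\bar W(\beta^0_\theta)\le AN$.

On $\mathcal A_\gamma(\theta)$, any $b$ in the definition of a good level lies outside the ball in (A14). Outside that ball, radial derivatives of $L_\theta$ are at least $cN$. Hence $\|b-\beta^0_\theta\|\le C\Lambda$, and the subgradient $g\in\mathcal C$ at $b$ has norm at least $cN$. By (A5),

$$W(b)-\bar W(\beta^0_\theta)\ge\theta v_\theta^Tg\ge2c_2N, \tag{A17}$$

which defines $c_2$.

Let $f_i$ be the density of $y_i$. Below the $1/A$ quantile, the ratio $F_i/f_i$ is nondecreasing, and it equals $\sigma_i$ at $y_i^0$. Thus $F_i(y)\le\theta\exp\{(y-y_i^0)/\sigma_i\}$ there. Since $\theta\le k'/n\to0$, all arguments $y\le y_i^0+C\Lambda$ lie below that quantile for large $n$. There are three consequences in this range.

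First, $\int_{-\infty}^yF_i-\sigma_iF_i(y)$ has derivative $F_i-\sigma_if_i$, and so is minimized at $y_i^0$. Therefore

$$\bar H(b)-\bar H(\beta^0_\theta)\ge\bar W(b)-\bar W(\beta^0_\theta). \tag{A18}$$

Second, let $0<\zeta<1$. Above the $\zeta\theta$ quantile, monotonicity and Condition 3 give $f_i/F_i\le C_\zeta$. Hence there is $\omega\in(0,1)$, depending only on $\zeta$ and $A$, such that

$$F_i(y+2\omega)\le(1+\zeta)\{F_i(y)+\zeta\theta\}. \tag{A19}$$

Third, $\bar H(\beta^0_\theta)\le AN$ and $E(y_i^0-y_i)_+^2\le2A^2\theta$. The inequality

$$(y-y_i)_+^2\le2|y-y_i^0|(y-y_i)_++2(y_i^0-y_i)_+^2$$

gives $\operatorname{var}H(b)\le C\Lambda\{\bar H(b)+N\}$. Also $\operatorname{var}W(b)\le A\bar W(b)$. By Chebyshev's inequality, at any fixed $b$ in this range,

$$|H(b)-\bar H(b)|\le\zeta\{\bar H(b)+N\},\qquad|W(b)-\bar W(b)|\le\zeta\{\bar W(b)+N\}, \tag{A20}$$

outside an event of probability $C_\zeta\Lambda/N$.

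Take an $\omega/A$-net of the ball $\|b-\beta^0_\theta\|\le C\Lambda$, and shift the intercept of each net point by $\pm\omega$. This gives at most $C_\zeta\Lambda^d$ pairs $(b^-,b^+)$. Every $b$ in the ball satisfies $z_i^Tb^-\le z_i^Tb\le z_i^Tb^+$ for all $i$, for one of these pairs. Outside an event of probability $C_\zeta\Lambda^{d+1}/k$, (A20) holds at all these points and at $\beta^0_\theta$, and both $\mathcal A_\gamma(\theta)$ and $\mathcal A_\zeta(\theta)$ hold.

Since $W(b)\le W(b^+)$, inequalities (A17), (A19) and (A20) give

$$\bar W(b^-)\ge\bar W(\beta^0_\theta)+(2c_2-C\zeta)N.$$

By (A18) and (A20), it follows that

$$H(b)\ge H(b^-)\ge H(\beta^0_\theta)+(2c_2-C\zeta)N .$$

On $\mathcal A_\zeta(\theta)$, $H(\tilde\beta_\theta)\le H(\beta^0_\theta)+4A\zeta N$. A sufficiently small $\zeta$ therefore makes $\theta$ good, which proves (A16).

*Part* (b). Take $w_t=1$ and $k'\ge4k$, and suppose that (A13) holds. Then $\tau_1\le k/n$, so $q+1\ge n/k$. Let $t^*$ be the last index with $\tau_t\le k'/n$. For $t\le t^*$, define comparison planes

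$$b_t=\underline b\quad(\tau_t<k/n),\qquad b_t=\beta^0_{\lfloor n\tau_t\rfloor/n}\quad(\tau_t\ge k/n).$$

These planes are nondecreasing for $\preceq$.

If $\tau_t\ge k/n$ and $k$ is large, $b_t$ lies in the balls of (A14) at both of the levels $\lfloor n\tau_t\rfloor/n$ and $\lceil n\tau_t\rceil/n$. Convexity of $R_\theta(b_t)$ in $\theta$, together with (A3), gives $R_{\tau_t}(b_t)\le\eta_1M(\tau_t)/2$. By contrast, (A13) gives

$$R_{\tau_t}(\hat\beta_{\tau_t})\ge\Phi(\tau_t)>\eta_1M(\tau_t).$$

In particular, $R_{\tau_{t^*}}(b_{t^*})<\Phi(\tau_{t^*})$, so $G_{t^*}(b_{t^*})>0$.

If $\tau_t<k/n$, Lemma 1(iii) and Condition 3 give

$$R_{\tau_t}(\underline b)\le k\bar z^T(\tilde\beta_{k/n}-\underline b)\le C_k\sigma(1/n).$$

There are at most $(q+1)k/n$ such levels.

At least $(q+1)k'/(4n)$ levels lie in $[k'/(2n),k'/n]$. At each of them, the tail condition gives $M(\tau_t)\ge(n\tau_t)^{\kappa-1}\sigma(1/n)/4$.

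Now sum (A2) at the comparison planes, using $G_{t-1}(b_t)\le G_{t-1}(b_{t-1})$. The result is

$$0<G_{t^*}(b_{t^*})\le\sum_{t\le t^*}\{R_{\tau_t}(b_t)-R_{\tau_t}(\hat\beta_{\tau_t})\}\le\frac{q+1}n\,\sigma(1/n)\{C_k-c_\kappa(k')^\kappa\}.$$

A sufficiently large $k'$ gives a contradiction, simultaneously for all $q$. □

## REFERENCES

Ando, T., Hoshino, T., and Tsay, R. (2026). Quantile vector autoregression without crossing. arXiv:2601.04663.

Ando, T. and Li, K.-C. (2025). Simplex quantile regression without crossing. *Annals of Statistics* **53**, 144–169.

Bassett, G. and Koenker, R. (1982). An empirical quantile function for linear models with iid errors. *Journal of the American Statistical Association* **77**, 407–415.

Bondell, H. D., Reich, B. J., and Wang, H. (2010). Noncrossing quantile regression curve estimation. *Biometrika* **97**, 825–838.

Chernozhukov, V. (2005). Extremal quantile regression. *Annals of Statistics* **33**, 806–839.

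Chernozhukov, V., Fernández-Val, I., and Galichon, A. (2010). Quantile and probability curves without crossing. *Econometrica* **78**, 1093–1125.

Csörgő, M. and Révész, P. (1978). Strong approximations of the quantile process. *Annals of Statistics* **6**, 882–894.

Esseen, C. G. (1968). On the concentration function of a sum of independent random variables. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **9**, 290–308.

Koenker, R. (2005). *Quantile Regression*. Cambridge: Cambridge University Press.

Koenker, R. and Bassett, G. (1978). Regression quantiles. *Econometrica* **46**, 33–50.

Neocleous, T. and Portnoy, S. (2008). On monotonicity of regression quantile functions. *Statistics and Probability Letters* **78**, 1226–1229.

Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. *Econometric Theory* **7**, 186–199.

Portnoy, S. (2012). Nearly root-$n$ approximation for regression quantile processes. *Annals of Statistics* **40**, 1714–1736.

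Tao, T. and Vu, V. (2006). *Additive Combinatorics*. Cambridge: Cambridge University Press.
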